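\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{{\rm E}}
\newcommand{\Pp}{{\rm P}}
\newcommand{\I}{\mathbb I}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}

\title{Discrete Stein kernels and dimension-free Poisson approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare a law on $\N^d$ having finite positive means with the product Poisson law having the same means. We show that their Hellinger and total variation distances are at most an absolute constant times a discrete Stein discrepancy. We also show that size-bias couplings of cost $\theta\le1$, measured in a square-root metric, give a total variation bound of order $\theta\log(e/\theta)$, uniformly in the dimension and in the means. This order is optimal already in dimension two.
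\end{abstract}

\section{Foreword and notations}

Our aim is to control the distance to a multivariate Poisson law by the error in its Stein characterization, with constants that depend neither on the dimension nor on the means. Ley and Swan \cite{LS12} express this error through a score function, and so bound the total variation distance in terms of the scaled Fisher information $\K$ of \cite{KHJ05}. Here the score is in turn written as the divergence of a matrix field. The least possible mean square of a weighted Hilbert--Schmidt norm of this field is a \emph{discrete Stein discrepancy} $S^2$. For a law on $\N^d$ with finite positive means, and the product Poisson target with the same means, we prove that
\begin{enumerate}[(i)]
\item the relative entropy is at most $S^2\log(1+\K/S^2)$ when $S$ and $\K$ are finite and positive (Theorem~\ref{th:hsi});
\item the Hellinger and total variation distances are at most $92\,S$, whatever the value of $\K$ (Theorem~\ref{th:main}, our main result);
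\item size-bias couplings whose cost $\theta$, defined in \eqref{eq:theta}, is at most $1$ give the total variation bound $52\,\theta\log(e/\theta)$, and this order is attained for $d=2$ (Theorem~\ref{th:coupling}).
\end{enumerate}

For $d=1$, total variation bounds of this kind follow from the classical magic factors \cite{BHJ92}. For $d\ge2$ the corresponding factor, due to Barbour \cite{B88}, contains the logarithm of the intensity, and this logarithm cannot be removed from it \cite{B05,R12}. The resulting bounds become void when the means grow and the cost of the coupling stays fixed. The logarithm has been avoided for independent summands \cite{Ro99,Ro17,B05} and in a weaker metric \cite{BWX00}; see \cite[Section 7.3]{CR13} for a survey. Our argument makes no assumption on the dependence and never estimates the solution of the Stein equation.

Throughout, $\N=\{0,1,\dots\}$ and $W$ is a random vector in $\N^d$ with mass function $q$ and mean $\lambda\in(0,\infty)^d$. We write $p$ for the product Poisson mass function with mean $\lambda$, and $f=q/p$. Functions on $\N^d$ are extended by $0$ to $\Z^d$, and
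$$\Delta_j^+g(x)=g(x+e_j)-g(x),\qquad \Delta_j^-g(x)=g(x)-g(x-e_j).$$
We agree that $0/0=0$ and $a/0=\infty$ for $a>0$. The distances are
$$\|p-q\|_{TV}=\tfrac12\sum|p-q|,\qquad d_H^2=\sum(\sqrt p-\sqrt q)^2,\qquad D(q\|p)=\sum q\log f,$$
so that $\|p-q\|_{TV}\le d_H$. The \emph{Poisson identity} is the relation $\E[Z_jg(Z)]=\mu_j\E[g(Z+e_j)]$, valid for a product Poisson vector $Z$ with mean $\mu$.

\section{First connection: relative entropy}\label{sec:first}

Put $\A_iq(x)=(x_i+1)q(x+e_i)-\lambda_iq(x)$. These functions all vanish exactly when $q=p$, and the scaled Fisher information is
$$\K=\sum_x\sum_i\frac{(\A_iq(x))^2}{\lambda_iq(x)}.$$
A \emph{Stein flow} for $q$ is a map $\kappa:\N^d\to\R^{d\times d}$ such that $\kappa_{ij}(x)=0$ when $x_j=0$ and $\A_iq=-\sum_j\Delta_j^+\kappa_{ij}$ for all $i$. Equivalently, for all $i$ and all finitely supported $g$,
\begin{equation}\label{eq:flow}
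\E[W_ig(W-e_i)-\lambda_ig(W)]=\sum_x\sum_j\kappa_{ij}(x)\Delta_j^-g(x).
\end{equation}
We set
\begin{equation}\label{eq:S}
\|\kappa(x)\|^2=\sum_{i,j}\frac{\kappa_{ij}(x)^2}{\lambda_ix_j},\qquad S^2=\inf_\kappa\sum_x\frac{\|\kappa(x)\|^2}{q(x)}.
\end{equation}

A \emph{Stein kernel} is an integrable random matrix $T$, defined jointly with $W$ and with $T_{ij}=0$ on $\{W_j=0\}$, for which the left side of \eqref{eq:flow} equals $\E\sum_jT_{ij}\Delta_j^-g(W)$. It gives the flow $\kappa(x)=\E[T\,\I_{W=x}]$, and by Jensen's inequality
\begin{equation}\label{eq:kernel}
S^2\le\sum_{i,j}\E\frac{T_{ij}^2}{\lambda_iW_j}.
\end{equation}
Finally, $W^i$ denotes a vector with the \emph{reduced size-biased law}, defined by $\lambda_i\E g(W^i)=\E[W_ig(W-e_i)]$.

\begin{example}\label{ex:kernels}
Here are three ways of finding flows.
\begin{enumerate}[1.]
\item For $d=1$ the only flow is $\kappa(x)=\sum_{y\le x}(\lambda-y)q(y)-\lambda q(x)$. Thus $\lambda+\kappa/q$ is the usual discrete Stein kernel (see \cite{LRS17}).
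\item Suppose that each $W^i$ can be obtained from $W$ by removing at most one point. Then $T_{ij}=-\lambda_i\Pp(W-W^i=e_j\,|\,W)$ is a kernel. For the binomial law with parameters $(n,\pi)$ this gives $T=-\pi W$ and $S=\pi$.
\item Kernels of independent vectors add up to a kernel of their sum. If the summands have means $\lambda^{(a)}$ and discrepancies $S_a$, then \eqref{eq:kernel} and the Cauchy--Schwarz inequality give $S^2\le\sum_a\max_i(\lambda_i^{(a)}/\lambda_i)S_a^2$. So $S^2$, like $\K$, is subadditive.
\end{enumerate}
\end{example}

Both connections use the same martingale; see \cite{KL19,K26} for its role in entropy inequalities. Let $(X_s)_{0\le s\le1}$ be a vector of independent Poisson processes with rates $\lambda_i$, and let $(\mathcal F_s)$ be its filtration. For $g\in L^1(p)$ and $0<s\le1$ put $g_s(x)=\E g(x+X_{1-s})$. Up to an exponential factor this is a convergent power series in $1-s$, and it is annihilated by
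$$\mathcal L=\partial_s+\sum_k\lambda_k\Delta_k^+.$$
Give $\R^d$ the norm $|v|^2=\sum_i\lambda_iv_i^2$, and let
$$M_s=f_s(X_s),\qquad Y_s=\Delta^+f_s(X_s)=\big(\Delta_i^+f_s(X_s)\big)_{i\le d}.$$
Then $M$ is a martingale from $M_0=1$ to $M_1=f(X_1)$, with predictable quadratic variation $\int|Y_s|^2ds$. Each path of $Y$ is bounded; near $s=0$ this is because $q$ has a finite mean.

Now let $\kappa$ be a flow with $\sum\|\kappa\|<\infty$. Define vectors $F_j=(F_{ij})_{i\le d}$ and a function $m\in L^1(p)$ by
$$F_{ij}(x)=\frac{\kappa_{ij}(x)}{\lambda_ix_jp(x)},\qquad m(x)=\Big(\sum_jx_j|F_j(x)|^2\Big)^{1/2}=\frac{\|\kappa(x)\|}{p(x)}.$$
For any family $G=(G_j)_{j\le d}$ of $\R^d$-valued functions write
$$\delta_sG(x)=\sum_j\big(x_jG_j(x)-s\lambda_jG_j(x+e_j)\big).$$
Since $\A_iq=\lambda_ip\,\Delta_i^+f$, the flow equation reads $\Delta^+f=\delta_1F$. Evaluate it at $x+X_{1-s}$, take expectations and use the Poisson identity. This gives, for $0<s<1$,
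\begin{equation}\label{eq:Y}
Y_s=\delta_sF_s(X_s)=\E\Big[\sum_j\frac{X_{s,j}-sX_{1,j}}{1-s}F_j(X_1)\,\Big|\,\mathcal F_s\Big].
\end{equation}

\begin{theorem}\label{th:hsi}
If $S$ and $\K$ are finite and positive, then $D(q\|p)\le S^2\log(1+\K/S^2)$.
\end{theorem}

This sharpens the inequality $D(q\|p)\le\K$ used in \cite{KHJ05}. It is a Poisson counterpart of the Gaussian HSI inequality of Ledoux, Nourdin and Peccati \cite{LNP15}. The idea of representing the score in two ways comes from that paper and from \cite{NPS14}.

\begin{proof}
Take a flow with $S_\kappa^2:=\sum\|\kappa\|^2/q<\infty$. Both $F$ and $\Delta^+f$ vanish where $f$ does. Under the probability $Q=f(X_1)\Pp$, the vector $X_1$ has law $q$ and $X_s$ is a binomial thinning of it. Bayes' formula and \eqref{eq:Y} show that $Y_s/M_s$ is the $Q$-conditional expectation, given $\mathcal F_s$, of each of the vectors
$$\frac{\Delta^+f(X_1)}{f(X_1)}\qquad\text{and}\qquad\sum_j\frac{X_{s,j}-sX_{1,j}}{1-s}\,\frac{F_j(X_1)}{f(X_1)}.$$
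Their second moments are $\K$ and $sS_\kappa^2/(1-s)$. They are orthogonal, because the second is centred given $X_1$. Taking their best convex combination, we get
$$\E\frac{|Y_s|^2}{M_s}\le\Big(\frac1\K+\frac{1-s}{S_\kappa^2}\Big)^{-1}.$$
As $v\log(v/u)-v+u\le(v-u)^2/u$, we have $\mathcal L(f_s\log f_s)\le|\Delta^+f_s|^2/f_s$. Dynkin's formula, localization and Fatou's lemma yield $D(q\|p)\le\int_0^1\E[|Y_s|^2/M_s]\,ds$. Integrate and let $S_\kappa$ decrease to $S$.
\end{proof}

\begin{remark}\label{rem:log}
The logarithm is needed. The binomial law with parameters $(n,1-1/n)$ has $S\le1$ and $\K\le n$. Its entropy is bounded and $\max p=O(n^{-1/2})$, so $D(q\|p)\ge\frac12\log n-O(1)$.
\end{remark}

\section{A second connection: total variation}\label{sec:second}

Remark~\ref{rem:log} shows that $S$ alone does not control the relative entropy. It does control the Hellinger distance. The next theorem also covers flows that charge points where $q$ vanishes, as the flows produced by couplings may do.

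\begin{theorem}\label{th:main}
Let $q$ be a law on $\N^d$ with mean $\lambda\in(0,\infty)^d$, and let $\kappa$ be any Stein flow for $q$.
\begin{enumerate}[(1)]
\item For every $t>0$,
$$p\big(\{|q/p-1|>t\}\big)\le26\sum_x\min\Big(\frac{\|\kappa(x)\|^2}{t^2p(x)},\frac{\|\kappa(x)\|}t\Big).$$
\item We have
$$d_H\le92\,\Big(\sum_x\min\Big(\frac{\|\kappa(x)\|^2}{q(x)},\|\kappa(x)\|\Big)\Big)^{1/2}.$$
In particular $\|p-q\|_{TV}\le d_H\le92\,S$.
\item If $0<\varepsilon\le1$ and $\sum_x\|\kappa(x)\|\le\varepsilon$, then $\|p-q\|_{TV}\le26\,\varepsilon\log(e/\varepsilon)$.
\end{enumerate}
\end{theorem}

Part (1) is a dimension-free inequality of weak type $(1,1)$, in the spirit of the one obtained for the Euclidean Riesz transform, by another method, in \cite{OSS26}. As in the classical weak-type inequalities for martingales \cite{Bu66}, we truncate the flow and stop before it becomes large. The difficulty is that a discrete divergence still sees the large values at neighbouring points, and the number of neighbours grows with $d$. This is dealt with in Steps 2 and 3.

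\begin{proof}
We may assume that $\sum\|\kappa\|<\infty$, since the bounds are trivial otherwise. Put
$$B_t=\E\min\big(m(X_1)^2/t^2,\ m(X_1)/t\big).$$
We shall construct a stopping time $\sigma\le1$ such that
\begin{equation}\label{eq:goal}
\E(M_\sigma-1)^2\le11\,t^2B_t,\qquad\Pp(\sigma<1)\le15\,B_t.
\end{equation}
The construction uses only the linear relation \eqref{eq:Y}. After dividing $Y$ and $F$ by $t$ we may therefore take $t=1$, and we write $B=B_1$.

Let $\varphi(u)=u^2/2$ for $0\le u\le2$ and $\varphi(u)=2u-2$ for $u>2$. Then $\E\varphi(m(X_1))\le2B$. We use the following fact twice. If $h(s,x)$ is $C^1$ in $s\in(0,1]$, with $0\le h(s,\cdot)\le\varphi(m_s)$ and $\mathcal Lh\ge0$, then
\begin{equation}\label{eq:dynkin}
\E\int_0^1\mathcal Lh(s,X_s)\,ds\le2B.
\end{equation}
To see this, apply Dynkin's formula from a time $s_0>0$ until $X$ leaves a finite box or time $1$ is reached. The terminal expectation is at most $\E\varphi(m(X_1))$, because $\varphi(m_s(X_s))$ is a submartingale. Monotone convergence gives \eqref{eq:dynkin}.

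\medskip\noindent\emph{Step 1: the truncated flow.}
To a family $G=(G_j)$ associate the array
$$\widehat G(x)=\big(G_j(x)\,\I_{l\le x_j}\big)_{j\le d,\ l\ge1},$$
viewed in the Hilbert space of square summable arrays with entries in $(\R^d,|\cdot|)$. Thus $|\widehat G(x)|^2=\sum_jx_j|G_j(x)|^2$. Since $x\le x+X_{1-s}$, Jensen's inequality gives
\begin{equation}\label{eq:major}
|\widehat F_s(x)|\le m_s(x).
\end{equation}
The function $\Phi=\varphi(|\cdot|)$ is convex, and its gradient is the projection on the ball of radius $2$. This gradient is $1$-Lipschitz, so the standard inequality for smooth convex functions gives
\begin{equation}\label{eq:coco}
\Phi(v)-\Phi(u)-\langle\nabla\Phi(u),v-u\rangle\ge\tfrac12|\nabla\Phi(v)-\nabla\Phi(u)|^2.
\end{equation}
Define
$$G^s_j(x)=\min\big(1,2/|\widehat F_s(x)|\big)F_{s,j}(x),$$
so that $\widehat G^s=\nabla\Phi(\widehat F_s)$. The arrays $\partial_s\widehat F_s(x)$ and $-\sum_k\lambda_k\Delta_k^+\widehat F_s(x)$ agree in the entries with $l\le x_j$, and $\widehat G^s(x)$ vanishes in all the others. Hence, by \eqref{eq:coco},
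\begin{equation}\label{eq:LPhi}
\mathcal L\Phi(\widehat F_s)=\sum_k\lambda_k\Big(\Delta_k^+\Phi(\widehat F_s)-\langle\widehat G^s,\Delta_k^+\widehat F_s\rangle\Big)\ge\frac12\sum_k\lambda_k|\Delta_k^+\widehat G^s|^2.
\end{equation}

Recall the isometry for the Poisson divergence (see \cite{La16}): if $Z$ is product Poisson with mean $\mu$ and $v_1,\dots,v_d$ are bounded real functions, then
$$\E\Big(\sum_j\big(Z_jv_j(Z-e_j)-\mu_jv_j(Z)\big)\Big)^2=\sum_j\mu_j\E v_j(Z)^2+\sum_{j,k}\mu_j\mu_k\E\big[\Delta_k^+v_j(Z)\,\Delta_j^+v_k(Z)\big].$$
The last sum is at most $\sum_{j,k}\mu_j\mu_k\E(\Delta_k^+v_j(Z))^2$. Apply this with $\mu=s\lambda$ to each coordinate of $v_j(x)=G^s_j(x+e_j)$, which has norm at most $2$. With the Poisson identity we obtain
$$\E|\delta_sG^s(X_s)|^2\le s\sum_k\lambda_k\E\Big[|G^s_k(X_s+e_k)|^2+\sum_jX_{s,j}|\Delta_k^+G^s_j(X_s)|^2\Big].$$
The expression in brackets equals $|\Delta_k^+\widehat G^s(X_s)|^2$. Thus \eqref{eq:dynkin}, \eqref{eq:major} and \eqref{eq:LPhi} give
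\begin{equation}\label{eq:good}
\E\int_0^1|\delta_sG^s(X_s)|^2ds\le4B.
\end{equation}

\medskip\noindent\emph{Step 2: the time spent next to large values.}
Let $\chi_{s,j}$ be the indicator of the event
$$\{m_s(X_s)\le1,\ m_s(X_s+e_j)>2\},$$
and put $\tau_j=\int_0^1\chi_{s,j}\,ds$. With $u=m_s(x)$ and $v_j=m_s(x+e_j)$,
$$\mathcal L\varphi(m_s)(x)=\sum_j\lambda_j\big(\varphi(v_j)-\varphi(u)-\varphi'(u)(v_j-u)\big).$$
Each bracket is nonnegative. If $u\le1$ and $v_j>2$, it equals $2v_j-2+u^2/2-uv_j$, which is at least $v_j-3/2\ge(1+v_j)/6$. Also $m_s(X_s+e_j)=\E[m(X_1+e_j)\,|\,\mathcal F_s]$. So \eqref{eq:dynkin} yields
\begin{equation}\label{eq:occupation}
\sum_j\lambda_j\E\big[(1+m(X_1+e_j))\tau_j\big]=\sum_j\lambda_j\E\int_0^1(1+m_s(X_s+e_j))\chi_{s,j}\,ds\le12B.
\end{equation}

\medskip\noindent\emph{Step 3: stopping.}
Define
$$\sigma=1\wedge\inf\Big\{s>0:\ m_s(X_s)>1\ \text{ or }\ \int_0^s|Y_u|^2du\ge1\Big\},\qquad\omega_s=|Y_s|\,\I_{s<\sigma}.$$
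Then $\int_0^1\omega_s^2\,ds\le1$ on every path, and
$$\mathcal E:=\E\int_0^1\omega_s^2\,ds=\E(M_\sigma-1)^2.$$
For $s<\sigma$, \eqref{eq:major} shows that $G^s$ and $F_s$ agree at $X_s$, and that they agree at $X_s+e_j$ unless $\chi_{s,j}=1$. By \eqref{eq:Y},
$$|Y_s|\le|\delta_sG^s(X_s)|+\sum_j\lambda_j\chi_{s,j}|F_{s,j}(X_s+e_j)|\qquad(s<\sigma).$$
Multiply by $\omega_s$, integrate and use \eqref{eq:good}. We get $\mathcal E\le\sqrt{4B\mathcal E}+\mathcal R$, where
$$\mathcal R=\sum_j\lambda_j\E\int_0^1\omega_s\chi_{s,j}|F_{s,j}(X_s+e_j)|\,ds.$$

The factor $\omega_s\chi_{s,j}$ is $\mathcal F_s$-measurable, and $F_{s,j}(X_s+e_j)=\E[F_j(X_1+e_j)\,|\,\mathcal F_s]$. We can therefore pass to the terminal value, which does not depend on $s$. Moreover $\int_0^1\omega_s\chi_{s,j}\,ds\le\sqrt{\tau_j}$ on every path. Consequently
\begin{align*}
\mathcal R&\le\sum_j\lambda_j\E\big[|F_j(X_1+e_j)|\sqrt{\tau_j}\big]\\
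&\le\Big(\sum_j\lambda_j\E\frac{|F_j(X_1+e_j)|^2}{1+m(X_1+e_j)}\Big)^{1/2}\Big(\sum_j\lambda_j\E\big[(1+m(X_1+e_j))\tau_j\big]\Big)^{1/2}.
\end{align*}
By the Poisson identity the first sum equals $\E[m(X_1)^2/(1+m(X_1))]$, which is at most $B$. The second is bounded in \eqref{eq:occupation}. Hence $\mathcal R\le\sqrt{12}\,B$, and
$$\mathcal E\le\tfrac12\mathcal E+2B+\sqrt{12}\,B,\qquad\text{so that}\qquad\mathcal E\le11B.$$

If $\sigma<1$, then either $\int_0^1\omega_s^2\,ds=1$ or $\sup_sm_s(X_s)>1$. The first event has probability at most $\mathcal E$. By Doob's inequality the second has probability at most $2B/\varphi(1)=4B$. This proves \eqref{eq:goal}.

\medskip\noindent\emph{Step 4: conclusion.}
Since $M_\sigma=f(X_1)$ on $\{\sigma=1\}$, part (1) follows from \eqref{eq:goal} and Chebyshev's inequality. Part (3) follows from (1), because
\begin{equation}\label{eq:layer}
\|p-q\|_{TV}=\E(1-f(X_1))_+\le\int_0^1p(\{|f-1|>t\})\,dt
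\end{equation}
and the integrand is at most $\min(1,26\varepsilon/t)$.

For (2) take $t=1$. On $\{\sigma=1\}$ we have $(\sqrt{M_1}-1)^2\le(M_\sigma-1)^2$. On $\{\sigma<1\}$ we use
$$\E\big[(\sqrt{M_1}-1)^2\,|\,\mathcal F_\sigma\big]\le M_\sigma+1\le(M_\sigma-1)^2+\tfrac94.$$
Thus $d_H^2\le11B+\frac94\cdot15B\le45B$.

It remains to compare $B$ with the sum $\Sigma^2$ appearing in (2). The points where $\|\kappa\|>q$ or $q\le4p$ contribute at most $4\Sigma^2$ to $B$. At the other points $\sqrt q\le2(\sqrt q-\sqrt p)$, so by the Cauchy--Schwarz inequality the sum of $\|\kappa\|$ over them is at most $2\Sigma d_H$. Hence $d_H^2\le180\Sigma^2+90\Sigma d_H$, which gives $d_H\le92\Sigma$.
\end{proof}

When $q/p$ is bounded above and below, the bound $d_H\le92S$ can be reversed.

\begin{proposition}\label{prop:converse}
If $A^{-1}\le q/p\le A$ everywhere, then $S\le\sqrt8\,A\,d_H$.
\end{proposition}

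\begin{proof}
Expand $f=1+\sum_{k\ge2}f^{(k)}$ in $L^2(p)$, where $f^{(k)}$ is a combination of Charlier polynomials of total degree $k$. There is no term of degree one, since $q$ and $p$ have the same mean. Each $\Delta_i^+$ lowers the degree by one, and the operator $\sum_j(x_j\Delta_j^--\lambda_j\Delta_j^+)$ multiplies a component of degree $k$ by $k$. Therefore
$$F_{ij}=\sum_{k\ge2}\frac{\Delta_j^-\Delta_i^+f^{(k)}}{k-1}\qquad\text{on }\{x_j\ge1\}$$
solves $\Delta^+f=\delta_1F$. The corresponding flow satisfies
$$\sum\frac{\|\kappa\|^2}p=\sum_{k\ge2}\frac k{k-1}\|f^{(k)}\|_{L^2(p)}^2\le2\|f-1\|_{L^2(p)}^2\le8A\,d_H^2.$$
Replacing $p$ by $q$ on the left costs at most another factor $A$.
\end{proof}

Under the same assumption $\K$ is comparable to $\sum_kk\|f^{(k)}\|^2_{L^2(p)}$. The scaled Fisher information thus overweights rapid oscillations of $q/p$, which $S$ does not.

\section{Applications to dependent counts}\label{sec:appli}

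In dimension one, the basic inequality of the Chen--Stein method states that
$$\|p-q\|_{TV}\le(1\wedge\lambda)\,\E|W-W^1|$$
for any coupling \cite{BHJ92}. In dimension $d$, couple each $W^i$ with $W$ in an arbitrary way and put
\begin{equation}\label{eq:theta}
\theta=\sum_{i,j}\sqrt{\lambda_i}\ \E\Big|\sqrt{W^i_j}-\sqrt{W_j}\Big|.
\end{equation}
For $d=1$, with $W$ and $W^1$ close to $\lambda$, this is about $\frac12\E|W-W^1|$. The use of a weight that depends on the configuration recalls the non-uniform Stein factors of \cite{BWX00}.

\begin{theorem}\label{th:coupling}
\begin{enumerate}[(1)]
\item For every $d$, every $W$ with finite positive means and all couplings with $0<\theta\le1$,
$$\|p-q\|_{TV}\le52\,\theta\log(e/\theta).$$
\item For every integer $n\ge1$ there are a law on $\N^2$ and couplings such that $\theta\le2^{-n}$ and $\|p-q\|_{TV}\ge n2^{-n}/100$.
\end{enumerate}
\end{theorem}

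The example in (2) transfers to the Poisson setting a quantitative form of Ornstein's $L^1$ non-inequality \cite{O62}. The oscillating function on which it rests is of a known type; compare \cite{CFM05,KW14}.

\begin{proof}
(1) The left side of \eqref{eq:flow} is $\lambda_i\E[g(W^i)-g(W)]$. Join $W$ to $W^i$ by a shortest lattice path. Let $\kappa_{ij}(x)$ be $\lambda_i$ times the expected signed number of its steps from $x-e_j$ to $x$. This is a flow. Each such step contributes at most
$$\sqrt{\lambda_i/x_j}\le2\sqrt{\lambda_i}\big(\sqrt{x_j}-\sqrt{x_j-1}\big)$$
to $\sum\|\kappa\|$. So $\sum\|\kappa\|\le2\theta$, and Theorem~\ref{th:main}(3) applies if $\theta\le1/2$. Otherwise the claim is trivial.

(2) We first show that for every $\eta\in(0,1)$ there is a smooth function $\psi$, compactly supported in $(0,1)^2$, such that
\begin{equation}\label{eq:psi}
\begin{gathered}
\|\psi_{11}+\psi_{22}\|_\infty\le2^n,\qquad\|\psi_{11}+\psi_{22}\|_1\ge n/2-\eta,\\
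\|\psi_{11}-\psi_{22}\|_1\le2+\eta,\qquad\|\psi_{12}\|_\infty+\|\psi\|_{C^1}\le\eta.
\end{gathered}
\end{equation}
Here subscripts denote partial derivatives.

For $r_1,\dots,r_n\in[-1,1]$ put $R_l=\prod_{k\le l}(1+r_k)$ and $R^*=\sum_{l\le n}(-1)^lR_{l-1}r_l$. Then $|R^*|\le2^n-1$. If the $r_l$ are independent fair signs, then $\E|R_n-1|\le2$. Also $|R^*|\ge2^{l-1}$ when the first negative sign is $r_l$, so $\E|R^*|\ge n/2$.

Let $h$ be smooth and $1$-periodic, with $|h''|\le1$ and $|h''|=1$ outside a set of small measure. Let $\zeta$ be a smooth cutoff with values in $[0,1]$ and compact support in $(0,1)^2$, equal to $1$ on all but a small part of the square. Put $i(l)=1$ for even $l$ and $i(l)=2$ for odd $l$. Given integers $k_l$, take $r_l(y)=h''(k_ly_{i(l)})$ and
$$\psi(y)=\zeta(y)\sum_{l=1}^n(-1)^lk_l^{-2}R_{l-1}(y)\,h(k_ly_{i(l)}).$$
Choose $k_1,k_2,\dots,k_n$ successively large enough. Any term of a second derivative in which $\zeta R_{l-1}$ is differentiated carries a factor $O(1/k_l)$. So, up to uniformly small errors,
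$$\psi_{11}+\psi_{22}=\zeta R^*,\qquad\psi_{11}-\psi_{22}=\zeta(R_n-1),$$
and $\psi$, $\nabla\psi$ and $\psi_{12}$ vanish. Under Lebesgue measure, the joint law of the $r_l$ can be made as close as we wish to that of independent fair signs. This proves \eqref{eq:psi}.

Now let $L$ be a large integer, $\lambda=(L^2,L^2)$ and $c=2^{-n}/20$. Write $y=(x-\lambda)/L$ and define
$$U(x)=c\,\psi(y),\qquad q=p+\big((\Delta_1^-)^2+(\Delta_2^-)^2\big)U.$$
As $L\to\infty$, we have $L^2(q-p)=c(\psi_{11}+\psi_{22})+o(1)$ uniformly. On the unit square, $L^2p=e^{-(y_1^2+y_2^2)/2}/(2\pi)+o(1)$, and $1/(2\pi e)>1/20$. So $q\ge0$ for large $L$. It has mass $1$ and mean $\lambda$, and
$$\|p-q\|_{TV}\to\tfrac c2\|\psi_{11}+\psi_{22}\|_1\ge2^{-n}(n/80-\eta/40).$$

We have $\A_ip=0$ and $\A_i\Delta_j^-=\Delta_j^-\A_i-\I_{i=j}$. Hence $\A_iq=((\Delta_1^-)^2+(\Delta_2^-)^2)\A_iU-2\Delta_i^-U$. With
$$a=\Delta_1^-\A_1U-\Delta_2^-\A_2U,\qquad b=\Delta_2^-\A_1U+\Delta_1^-\A_2U,$$
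it follows that
$$\big(\kappa_{ij}(x+e_j)\big)_{i,j}=\begin{pmatrix}2U-a&-b\\-b&2U+a\end{pmatrix}(x)$$
defines a finitely supported flow for $q$. Taylor's formula gives $\Delta_j^-\A_iU=c\,\partial_j(\psi_i+y_i\psi)+o(1)$ uniformly. By \eqref{eq:psi} and the convergence of Riemann sums,
$$\limsup_{L\to\infty}\sum_{x,i,j}\frac{|\kappa_{ij}(x)|}{\sqrt{\lambda_ix_j}}\le c\,(4+O(\eta)).$$
If $g$ is $1$-Lipschitz for the metric $\sum_j|\sqrt{x_j}-\sqrt{x_j'}|$, then $|\Delta_j^-g(x)|\le x_j^{-1/2}$ when $x_j\ge1$. By \eqref{eq:flow} and Kantorovich duality, the last sum therefore bounds $\theta$ for optimal couplings. Take $\eta$ small and then $L$ large.
\end{proof}

We turn to local dependence. Let $(I_\alpha)$ be a finite family of indicators with means $\pi_\alpha$, and assign a type $c(\alpha)\in\{1,\dots,d\}$ to each index. Let $W=\sum_\alpha I_\alpha e_{c(\alpha)}$. Suppose that the family has a \emph{dependency graph}, meaning that disjoint subfamilies joined by no edge are independent. Write $N_\alpha$ for the closed neighbourhood of $\alpha$, and put
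$$b_{\alpha\beta}=\pi_\alpha\pi_\beta+\E[I_\alpha I_\beta]\,\I_{\alpha\ne\beta},\qquad b=\sum_\alpha\sum_{\beta\in N_\alpha}\frac{b_{\alpha\beta}}{\sqrt{\lambda_{c(\alpha)}\lambda_{c(\beta)}}}.$$
For $d=1$, $b$ is the classical bound $(b_1+b_2)/\lambda$ of \cite{AGG89}. Its multivariate versions either have no denominator or carry a logarithm of the means (see \cite{AGG89} and \cite[Chapter 10]{BHJ92}).

\begin{proposition}\label{prop:graph}
Assume that $\sum_{\beta\in N_\alpha}\pi_\beta\le1$ for every $\alpha$.
\begin{enumerate}[(1)]
\item If $b\le1$, then $\|p-q\|_{TV}\le156\,b\log(e/b)$.
\item If every $N_\alpha$ has at most $\ell$ elements and every $\lambda_j\ge4$, then $\|p-q\|_{TV}\le C_\ell\,b$, where $C_\ell$ depends only on $\ell$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $V^\alpha$ be the part of $W$ indexed outside $N_\alpha$. It is independent of $I_\alpha$, so the left side of \eqref{eq:flow} is
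$$\sum_{c(\alpha)=i}\E\Big[I_\alpha\big(g(W-e_i)-g(V^\alpha)\big)-\pi_\alpha\big(g(W)-g(V^\alpha)\big)\Big].$$
Expand both differences by adding the missing summands $\beta\in N_\alpha$ one at a time. This gives a flow $\kappa$.

Fix $\alpha$ and $\beta$, of types $i$ and $j$. Let $V$ be the part of $W$ indexed outside $N_\alpha\cup N_\beta$; it is independent of $(I_\alpha,I_\beta)$. The steps that add $\beta$ end at points $V+y$ with $y\ge e_j$. They therefore contribute at most $b_{\alpha\beta}\lambda_i^{-1/2}\E(1+V_j)^{-1/2}$ to $\sum\|\kappa\|$.

Now $\E V_j\ge\lambda_j-2$ and ${\rm Var}\,V_j\le\lambda_j+b\lambda_j\le2\lambda_j$. If $\lambda_j\ge8$, Chebyshev's inequality gives $\Pp(V_j<\lambda_j/2)\le32/\lambda_j$. So in all cases
\begin{equation}\label{eq:inverse}
\E(1+V_j)^{-1}\le34/\lambda_j.
\end{equation}
Thus $\sum\|\kappa\|\le6b$. Apply Theorem~\ref{th:main}(3) if $6b\le1$; otherwise the claim is trivial.

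(2) We may assume that $b\le1/2$, and we let $C_\ell$ vary from line to line. The mean $\lambda'$ of $V$ satisfies $\lambda/2\le\lambda'\le\lambda$ and $\sum_k(\lambda_k-\lambda_k')\le2$. So the product Poisson law with mean $\lambda'$ is at most $e^2p$, and the quantity $b$ attached to $V$ is at most $2b$. By (1), the law of $V$ is at most $e^2p+\nu$, where $\nu=\nu_{\alpha\beta}\ge0$ is dominated by the law of $V$ and has mass at most $312\,b\log(e/b)$.

The vector $y$ ranges over a deterministic set of at most $4^\ell$ points, each with $y_j\ge1$ and $\sum_ky_k\le2\ell$. Hence
$$m(x)\le\sum_\alpha\sum_{\beta\in N_\alpha}b_{\alpha\beta}\sum_y\frac{e^2p(x-y)+\nu(x-y)}{p(x)\sqrt{\lambda_ix_j}}=:m'(x)+m''(x),$$
where $m''$ collects the terms containing $\nu$. We have
$$\frac{p(x-y)}{p(x)\sqrt{x_j}}\le\lambda_j^{-1/2}\prod_k(1+x_k/\lambda_k)^{y_k}.$$
Since every $\lambda_k\ge4$, this gives $\|m'\|_{L^2(p)}\le C_\ell b$. The Cauchy--Schwarz inequality and \eqref{eq:inverse} give
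$$\|m''\|_{L^1(p)}\le C_\ell\,b\sqrt{b\log(e/b)}\le C_\ell\,b^{5/4}.$$
As $\min(m^2/t^2,m/t)\le4m'^2/t^2+2m''/t$, Theorem~\ref{th:main}(1) and \eqref{eq:layer} yield
$$\|p-q\|_{TV}\le b+C_\ell\int_b^1\Big(\frac{b^2}{t^2}+\frac{b^{5/4}}t\Big)dt\le C_\ell\,b.\qedhere$$
\end{proof}

Both results above bound a matrix by the sum of its entries. When a kernel is available, the Hilbert--Schmidt norm can be kept, and this improves the dependence on $d$.

\begin{example}
Let $\xi$ be a centred Gaussian vector with covariance $C$, where every $C_{ii}\le1$. Given $\xi$, let the $W_i$ be independent Poisson variables with means $\Lambda_i=\lambda_i\exp(\xi_i-C_{ii}/2)$. The left side of \eqref{eq:flow} is ${\rm Cov}(\Lambda_i,u(\xi))$, where $u(\xi)=\E[g(W)\,|\,\xi]$. Also $\partial_ju=\E[W_j\Delta_j^-g(W)\,|\,\xi]$.

Let $\Lambda'$ be defined like $\Lambda$, but from $\rho\xi+\sqrt{1-\rho^2}\,\tilde\xi$. Here $\tilde\xi$ is a copy of $\xi$ and $\rho$ is uniform on $[0,1]$, and they are independent of each other and of $(\xi,W)$. The Gaussian covariance identity gives
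$${\rm Cov}(\Lambda_i,u(\xi))=\sum_jC_{ij}\E[\Lambda_i'\,\partial_ju(\xi)].$$
So $T_{ij}=C_{ij}\Lambda_i'W_j$ is a kernel. By H\"older's inequality $\E[\Lambda_i'^2\Lambda_j]\le e^3\lambda_i^2\lambda_j$, whence
$$d_H\le92\,e^{3/2}\Big(\sum_{i,j}\lambda_i\lambda_jC_{ij}^2\Big)^{1/2}.$$
For $\lambda_i=1$ and $C=vI$ this shows that $d_H$ is at most of order $\min(1,v\sqrt d)$. That is the true order, because the coordinates are then independent and $\Pp(W_1=0)-e^{-1}$ is of order $v$.
\end{example}

\section{Final comments}

The link found in \cite{LS12} between Stein characterizations and information distances persists at second order. At that order it gives bounds that uniform estimates on the Stein solution cannot give. The logarithm of the intensity is replaced by the logarithm of the error, which Theorem~\ref{th:coupling} shows to be necessary for general couplings. For square integrable kernels no logarithm is needed.

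We have not tried to optimize the constants, and for $d=1$ the classical total variation bounds are better. The proof uses both the backward differences in \eqref{eq:flow} and the weights $x_j$ in \eqref{eq:S}. We do not know whether Theorem~\ref{th:main} holds, with constants independent of $d$, for forward differences and weights $\lambda_j$. Nor do we know which of the other discrete targets considered in \cite{LS12} admit such a theorem.

\end{document}
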